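# Learning to Rank under an Unknown Click Model: The Minimax Regret Is $\sqrt{KLn\log K}$ for Large Catalogs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning to rank in the general click model of Lattimore, Kveton, Li and Szepesvári (2018). In each of $n$ rounds, a platform displays an ordered list of $K$ out of $L$ items and observes which ones are clicked. That work placed the minimax regret between $\sqrt{KLn}$ and $\sqrt{K^3Ln\log n}$, and left open the true rate and the hardest instances. We show that neither bound is tight. For $L\ge\max\{33,K^3(1+\log_2K)\}$ and $n\ge KL$, the minimax regret is $\sqrt{KLn\log(2K)}$ up to universal constants. The upper bound is attained by a polynomial-time algorithm, Harmonic Search (HS), and has no logarithmic dependence on $n$ or $L$. The lower bound uses instances in which the $h$th mistake in a list costs an amount proportional to $1/h$. It also holds for smaller catalogs, where our two bounds do not match.

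## 1. Introduction

Search engines and recommender systems learn which items to display by observing clicks. A click depends on the item, on its position, and on the rest of the list. A *click model* specifies this dependence. A platform rarely knows which click model describes its users, and an algorithm built for the wrong one can incur linear regret.

Lattimore et al. (2018) addressed this problem with a nonparametric model that only requires the click probabilities to be consistent with an unknown ranking of the items. It contains the document-based, position-based and cascade models. Their algorithm TopRank has regret $O(\sqrt{K^3Ln\log n})$, apart from lower-order terms. They also proved a lower bound of $\Omega(\sqrt{KLn})$ using the document-based model, in which the order of the list is irrelevant. They concluded by noting that these bounds do not match and that the hardest case of the model is unknown. We answer both questions for large catalogs.

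### 1.1. Summary of Contributions

Throughout, let $J:=1+\lfloor\log_2K\rfloor$. Our results are as follows.

(i) *A sharp upper bound.* HS has regret $O\big(\sqrt{KJ(L+K^3J)\,n}\big)$; see Theorem 1. The clicks within a round may be arbitrarily correlated.

(ii) *A stronger lower bound.* Every policy has worst-case regret $\Omega(\sqrt{KLn\log(2K)})$ when $L\ge\max\{K,33\}$ and $n\ge KL$; see Theorem 2. Thus the general model is harder than the document-based model by an unbounded factor.

(iii) *The minimax rate.* The two bounds match up to a universal constant when, in addition, $L\ge K^3J$; see Corollary 1.

**Methodology.** The algorithm rests on a counting argument. Fill the list from the top with a shortlist of promising items, and call a position *vacant* if no remaining shortlisted item performs well enough there. If the standard is not too demanding, at least $h$ items outside the shortlist are good enough for the $h$th vacancy. Later vacancies therefore find good items faster, and can afford more careful tests. HS tolerates a loss proportional to $1/h$ at the $h$th vacancy. The resulting harmonic sum is the factor $\log K$, and the lower bound shows that it cannot be avoided.

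### 1.2. Literature Review

Online ranking has been studied under specific click models, including the cascade model (Kveton et al. 2015, Vial et al. 2022), the position-based model (Lagrée et al. 2016), and the multinomial logit model (Grant and Leslie 2020). Zoghi et al. (2017) gave one algorithm for a class of models in which click probabilities factor into examination and attraction. Li et al. (2019) obtained regret $O(K\sqrt{dn\log(Ln)})$ in a factored model with $d$-dimensional features.

The closest work is Lattimore et al. (2018), whose model we adopt. Its confidence bounds were refined by de la Peña and Zou (2020). Chen et al. (2022) obtained regret $O(K\sqrt{Ln})$ for adversarial item–position rewards that do not depend on the rest of the list. The document-based model is a semi-bandit problem, for which $O(\sqrt{KLn})$ is achievable (Audibert et al. 2014).

Several of our tools are known. Filling a list one position at a time goes back to Radlinski et al. (2008). Our tests are random walks with a fixed barrier, as in Wald (1945). Yang and Feng (2023) analyze such walks under ranking-consistent choice models, through exponential supermartingales that stay valid whatever else is displayed; Lemma 2 relies on the same property. Drawing fresh alternatives until one survives a test is standard in infinite-armed bandits (Berry et al. 1997) and quickest search (Lai et al. 2011). Our lower bound adds a stopping argument to the change of measure of Auer et al. (2002).

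## 2. Problem Setup and Preliminaries

**Lists and Clicks.** The items are $[L]:=\{1,\dots,L\}$, and $K\le L$. An action $a$ is a permutation of $[L]$, of which $a(1),\dots,a(K)$ are displayed. In round $t$, the platform chooses $A_t$ and observes clicks $C_t(1),\dots,C_t(K)\in\{0,1\}$. Let $\mathbb E_t$ denote expectation conditional on everything up to and including the choice of $A_t$. Then $\mathbb E_t[C_t(k)]=v(A_t,k)$ for an unknown function $v$.

**Definition 1 (General click model; Lattimore et al. 2018).** A function $v$ belongs to the class $\mathcal V$ if there is an attractiveness function $\alpha:[L]\to[0,1]$ such that the following hold for every action $a$. Here $a^*$ sorts the items by decreasing $\alpha$.

(i) $v(a,k)=0$ for $k>K$.

(ii) $\sum_kv(a,k)\le\sum_kv(a^*,k)$.

(iii) If $a(k)=i$, $\alpha(i)\ge\alpha(i')$, and $a'$ is obtained from $a$ by exchanging $i$ and $i'$, then $v(a,k)\ge\frac{\alpha(i)}{\alpha(i')}v(a',k)$.

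(iv) If $\alpha(a(k))=\alpha(a^*(k))$, then $v(a,k)\ge v(a^*,k)$.

When $\alpha(i')=0$, the ratio in (iii) is read as being at least one.

**Problem Formulation.** Let $v_k:=v(a^*,k)$ and $V:=\sum_{k\le K}v_k$. The regret of a policy is
$$R_n:=nV-\mathbb E\Big[\sum_{t=1}^n\sum_{k=1}^KC_t(k)\Big].$$
The policy knows $K$, $L$ and $n$. The minimax regret $R_n^*$ is the infimum over policies of the supremum of $R_n$ over environments with $v\in\mathcal V$.

Let $G_k:=\{a^*(1),\dots,a^*(k)\}$. We call these items *good* for position $k$.

**Lemma 1.** *If $v\in\mathcal V$, then in every round*
$$\mathbb E_t[C_t(k)]\ge v_k\ \text{ whenever }A_t(k)\in G_k,\qquad\text{and}\qquad\sum_{k=1}^K\mathbb E_t[C_t(k)]\le V.\tag{1}$$

*Proof.* For the first claim, exchange $A_t(k)$ with $a^*(k)$ and apply (iii) and then (iv). The second claim is (ii). ∎

**Remark 1.** Our upper bound uses only (1). It therefore also holds when the click probabilities vary adaptively over time, provided that (1) holds with fixed $a^*$ and $v_1,\dots,v_K$. ◇

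**Other Notation.** We write $x_+:=\max\{x,0\}$ and $H_m:=\sum_{h=1}^m1/h$, with $H_0:=0$. Both $H_K$ and $J$ are of order $\log(2K)$.

## 3. The Minimax Regret Problem

Section 3.1 introduces HS, and Section 3.2 states its guarantee. Section 3.3 presents the hardest instances, and Section 3.4 explains why the two bounds meet. The proofs are in the appendices.

### 3.1. The Harmonic Search Algorithm

HS runs in phases. A phase receives an estimate $u\in(-\infty,1]^K$ of $(v_1,\dots,v_K)$, a resolution $\eta\le1$, and an integer confidence parameter $b\ge8$. It uses four ingredients.

**Tests.** A test belongs to a position $k$ and an item $i$. It has a *target* $\theta\le1$, an *allowance* $g>0$, and an initial *balance* $c>0$. To *use* the test in round $t$ is to display $i$ at position $k$ and add $C_t(k)-\theta+g$ to the balance. The test is *alive* until its balance becomes negative. It then *dies* and is never used again.

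**Levels.** Each position $k$ has a current level $s_k$, initially $0$. Level $(k,s)$ has target $\theta_{k,s}:=u_k-s\eta$. It is *opened* when $s_k$ reaches $s$, and *closed* when $s_k$ passes $s$.

**The shortlist.** The shortlist $X\subseteq[L]$ is initially empty and only grows. For every opened level $(k,s)$ and every $i\in X$, there is one *shortlist test*, with target $\theta_{k,s}$, allowance $\eta$ and initial balance $bJ/\eta$. It is created as soon as the level has been opened and $i\in X$. It remains usable after the level closes.

**Probes.** Each position $k$ has $J$ slots, labeled $j\in\{1,2,4,\dots,2^{J-1}\}$ and initially empty. Slot $(k,j)$ can hold one test of an item outside $X$, called a *probe*. Its target is $\theta_{k,s_k}$, its allowance is
$$g_j:=\frac{K\eta}{jJ},$$
and its initial balance is $b/g_j$. A dead probe leaves its slot. To *promote* the item in a slot of $k$ is to empty that slot, add the item to $X$, and *credit* it to level $(k,s_k)$.

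Each position also has a counter $z_k$, initially $0$. Algorithm 1 builds the list for one round.

> **Algorithm 1: BuildList (Subroutine)**
>
> For $k=1,\dots,K$, apply the first rule that is applicable.
>
> 1. If some item of $X$ that is not yet placed has a live shortlist test at position $k$, select such a test with the smallest level $s$ and place its item.
>
>    Otherwise $k$ is *vacant*. Let $h$ be the number of vacant positions among $1,\dots,k$, and let $j$ be the largest power of two with $j\le h$.
> 2. If slot $(k,j)$ holds a probe, select it and place its item.
> 3. If $z_k<bL$, *draw* $i$ uniformly from $[L]$ and add $j$ to $z_k$.
>    - If $i\in X$, do nothing.
>    - If $i$ is in a slot of any position (a *collision*), promote it, and also credit it to level $(k,s_k)$.
>    - Otherwise, put a new probe of $i$ in slot $(k,j)$.
> 4. Promote all items in the slots of $k$. Increase $s_k$ by one and set $z_k\leftarrow0$.
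>
> After Rule 3 or 4, **abort** if $\sum_ks_k>20K$ or $|X|>45bK^2J$. Otherwise, discard the partial list and start again from $k=1$.

Different slots hold different items, none of which is in $X$. Hence the list has no repeated items. The abort condition bounds the number of applications of Rules 3 and 4, so the subroutine terminates.

Let $D:=2000J(L+K^3J)$, and let $M$ be the smallest nonnegative integer with $64D\cdot4^M\ge Kn$.

> **Algorithm 2: Harmonic Search (Master Routine)**
>
> Set $u\leftarrow(1,\dots,1)$. For $m=0,\dots,M$, run the following phase.
>
> 1. Set $\eta\leftarrow2^{-m}$, $b\leftarrow8+M-m$ and $N\leftarrow\lceil b^2D/(K\eta^2)\rceil$. Reset the levels, counters, tests, credits and shortlist.
> 2. For $N$ rounds, call BuildList and use the $K$ selected tests. Let $\vartheta_t(k)$ be the target of the test used at position $k$ in round $t$.
> 3. Let $t^*$ be a round of the phase that minimizes $\sum_k\vartheta_t(k)$. Let $q_k$ be the number of levels of position $k$ that are credited with an item displayed in round $t^*$. Replace $u$ by $u'$, where
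> $$u_k':=\min\{u_k,\ \vartheta_{t^*}(k)+(q_k+1)\eta\}.\tag{2}$$
>
> If BuildList aborts, start Algorithm 2 again from the beginning. Stop once $n$ rounds have been played in total.

The term $q_k$ corrects a bias. A position may close a level even though its target is attainable, because the good items that it found were taken by earlier positions. Update (2) gives those levels back.

### 3.2. Theoretical Analysis of HS

**Theorem 1 (Regret of HS).** *For all $1\le K\le L$, all $n\ge1$, and every environment satisfying (1), HS has*
$$R_n\le4000\sqrt{KDn}=O\Big(\sqrt{KJ(L+K^3J)\,n}\Big).$$

The proof is in Appendix A. We have not optimized the constants. The proof also shows that HS restarts at most once in expectation and makes at most $21bKL$ draws per phase. Its expected running time is therefore polynomial in $L$ and $n$.

### 3.3. The Hardest Instances and Worst-Case Optimality of HS

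Let $y=(y_1,\dots,y_K)$ be a sequence of distinct items. Put $\rho(y_s):=s$, and $\rho(i):=K+1$ for all other items. Position $k\le K$ is *misfilled* in action $a$ if $\rho(a(k))>k$. Let $B_k(a)$ be the number of misfilled positions among $1,\dots,k$, with $B_0(a):=0$.

**Definition 2 (Harmonic instances).** Let $0<\varepsilon\le1/4$ and $0<\kappa<1/(K+1)$. Set $\alpha(i):=1-\kappa\rho(i)$ and, for $k\le K$,
$$v(a,k):=\alpha(a(k))\,\chi(a,k),\qquad\chi(a,k):=\begin{cases}\dfrac12-\dfrac{\varepsilon}{B_k(a)}&\text{if }k\text{ is misfilled},\\[2mm]\dfrac12&\text{otherwise.}\end{cases}$$
Set $v(a,k):=0$ for $k>K$. Clicks are independent given the action.

**Theorem 2 (Lower bound).** *Every harmonic instance belongs to $\mathcal V$. If $L\ge33K$ and $n\ge KL$, then for every policy there is a harmonic instance on which*
$$R_n\ge\tfrac1{450}\sqrt{KLnH_K}.$$
*More generally, $R_n^*\ge\frac1{30000}\sqrt{KLnH_K}$ whenever $L\ge\max\{K,33\}$ and $n\ge KL$.*

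The proof is in Appendix B. Combining the two theorems gives the minimax rate.

**Corollary 1.** *If $L\ge\max\{33,K^3J\}$ and $n\ge KL$, then $R_n^*=\Theta\big(\sqrt{KLn\log(2K)}\big)$, with universal constants.*

### 3.4. Discussion: The Source of the Logarithm

The following informal calculation explains the rate. Suppose that the $h$th vacancy tolerates a loss of $g$ per round. Rejecting an item costs about $1/g$, and about $L/h$ items are rejected before a good one appears. One discovery therefore costs $L/(hg)$.

The environment can steer the discoveries toward the vacancy where they are most expensive. This suggests taking $g=\varepsilon/h$, so that every discovery costs $L/\varepsilon$. Since the shortlist is shared among the positions, only $O(K)$ discoveries are needed. The regret is then about
$$\frac{KL}{\varepsilon}+n\varepsilon H_K,$$
whose minimum is of order $\sqrt{KLnH_K}$. The harmonic instances impose this same profile of losses on every policy, whichever items it has already found.

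## 4. Conclusions and Future Work

For large catalogs, the minimax regret in the general click model is of order $\sqrt{KLn\log(2K)}$. It exceeds the rate of the document-based model by a factor of order $\sqrt{\log(2K)}$.

Two regimes are not settled here. First, our bounds do not match when $L$ is much smaller than $K^3\log K$, because HS tests every shortlisted item at every level. Second, our lower bound assumes $n\ge KL$, and the logarithm may be smaller at shorter horizons. It would also be useful to know whether the logarithm is necessary in the factored models of Zoghi et al. (2017) and Li et al. (2019), which our lower bound does not cover.

## References

- Audibert JY, Bubeck S, Lugosi G (2014) Regret in online combinatorial optimization. *Math. Oper. Res.* 39(1).
- Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1).
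- Berry DA, Chen RW, Zame A, Heath DC, Shepp LA (1997) Bandit problems with infinitely many arms. *Ann. Statist.* 25(5).
- Chen C, Zhao C, Li S (2022) Simultaneously learning stochastic and adversarial bandits under the position-based model. *AAAI*.
- de la Peña V, Zou H (2020) TopRank+: A refinement of TopRank algorithm. arXiv:2001.07617.
- Grant JA, Leslie DS (2020) Learning to rank under multinomial logit choice. arXiv:2009.03207.
- Kveton B, Szepesvári C, Wen Z, Ashkan A (2015) Cascading bandits: Learning to rank in the cascade model. *ICML*.
- Lagrée P, Vernade C, Cappé O (2016) Multiple-play bandits in the position-based model. *NeurIPS*.
- Lai L, Poor HV, Xin Y, Georgiadis G (2011) Quickest search over multiple sequences. *IEEE Trans. Inform. Theory* 57(8).
- Lattimore T, Kveton B, Li S, Szepesvári C (2018) TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*.
- Li S, Lattimore T, Szepesvári C (2019) Online learning to rank with features. *ICML*.
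- Radlinski F, Kleinberg R, Joachims T (2008) Learning diverse rankings with multi-armed bandits. *ICML*.
- Vial D, Sanghavi S, Shakkottai S, Srikant R (2022) Minimax regret for cascading bandits. *NeurIPS*.
- Wald A (1945) Sequential tests of statistical hypotheses. *Ann. Math. Statist.* 16(2).
- Yang J, Feng Y (2023) Learning to select and rank from choice-based feedback: A simple nested approach. arXiv:2307.09295.
- Zoghi M, Tunys T, Ghavamzadeh M, Kveton B, Szepesvári C, Wen Z (2017) Online learning to rank in stochastic click models. *ICML*.

## Appendix A: Analysis of Harmonic Search

### A.1. Preliminaries

Every test in HS satisfies $\theta\le1$ and $c\ge1/g$.

**Lemma 2 (A single test).** *Consider a test of item $i$ at position $k$.*

*(a) If $i\in G_k$ and $\theta\le v_k$, then, given the history at its creation, the test dies with probability at most $e^{-8gc}$.*

*(b) At all times, the sum of $\theta-C_t(k)-g$ over its uses is at most $2c$.*

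*Proof.* (a) By (1) and Hoeffding's lemma, each use satisfies
$$\mathbb E_t\big[e^{-8g(C_t(k)-\theta+g)}\big]\le e^{-8g^2+(8g)^2/8}=1.$$
Hence $\exp(-8g\cdot\text{balance})$ is a nonnegative supermartingale. It starts at $e^{-8gc}$ and exceeds one if the test dies. Ville's inequality gives the claim.

(b) The sum equals $c$ minus the balance. If $g\ge1$, the balance never decreases. If $g<1$, it is always at least $-1$, and $1\le1/g\le c$. ∎

Now fix a phase with input $(u,\eta,b)$. Probabilities within a phase are conditional on the history at its start. Define
$$\Phi^+(u):=\sum_k(u_k-v_k)_+,\qquad\Phi^-(u):=\sum_k(v_k-u_k)_+.$$

Levels and tests created by the step that causes an abort are never used, and we leave them out of all counts. At most $21K$ levels are then opened in the phase. Each level makes at most $bL$ draws, and its counter never exceeds $bL+K\le2bL$.

Level $(k,s)$ is *sound* if $\theta_{k,s}\le v_k$. A draw made at this level is a *hit* if the item belongs to $G_k\setminus X$ at that moment. A sound level is *faulty* if one of the following happens during the phase.

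- (F1) One of its shortlist tests of an item in $G_k$ dies.
- (F2) Its first hit creates a probe, and that probe dies.
- (F3) It closes without a hit, and (F1) has not happened by then.

Let $F_k$ be the number of faulty levels of position $k$, and let $F:=\sum_kF_k$.

### A.2. Proof of Theorem 1

The proof uses three propositions about a single phase.

**Proposition 1 (Faulty levels).** *We have $\mathbb E[F]\le63Ke^{-b}$. Moreover, if a sound level $(k,s)$ is not faulty, then by the time it closes it is credited with an item of $G_k$ whose shortlist test at that level never dies.*

**Proposition 2 (Regret of a phase).** *On every sample path, summing over any initial segment of the phase,*
$$\sum_t\sum_k\big(\vartheta_t(k)-C_t(k)\big)\le3NK\eta,\tag{3}$$
$$\sum_t\Big(V-\sum_kC_t(k)\Big)\le N\big(\Phi^-(u)+23K\eta\big).\tag{4}$$

**Proposition 3 (Progress of a phase).**

*(a) If the phase is completed, then $\Phi^-(u')\le\Phi^-(u)+\eta F$.*

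*(b) Outside an event of probability at most $2e^{-b}$, the following holds. If $\Phi^+(u)\le16K\eta$ and $\Phi^-(u)+\eta F\le K\eta$, then the phase does not abort, and $\Phi^+(u')\le8K\eta$ if it is completed.*

*Proof of Theorem 1.* If $M=0$, then $Kn\le64D$, so $R_n\le Kn\le8\sqrt{KDn}$. Assume $M\ge1$. Minimality of $M$ gives $2^M\le\frac14\sqrt{Kn/D}$.

An *attempt* is a run of Algorithm 2 until it aborts or the horizon ends. Phase $M$ has $N\ge n$, so an attempt that does not abort reaches the horizon. Fix an attempt and condition on the history at its start. Write $\eta_m,b_m,N_m,u^{(m)},F^{(m)}$ for the quantities of phase $m$, with $F^{(m)}:=0$ if the phase is not reached. Let $W:=\sum_m\eta_mF^{(m)}$. By Proposition 1,
$$\mathbb E[W]\le63K\eta_Me^{-8}\sum_{l\ge0}(2/e)^l\le K\eta_M/10.\tag{5}$$
Since $\Phi^-(u^{(0)})=0$, Proposition 3(a) shows that every phase reached satisfies
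$$\Phi^-(u^{(m)})+\eta_mF^{(m)}\le W.\tag{6}$$

**Step 1 (Probability of an abort).** Suppose that $W\le K\eta_M$ and that none of the exceptional events of Proposition 3(b) occurs. We have $\Phi^+(u^{(0)})\le K\le16K\eta_0$, and $8K\eta_m=16K\eta_{m+1}$. By (6) and induction, Proposition 3(b) applies to every phase reached, so the attempt does not abort. By (5) and Markov's inequality, the probability of an abort is therefore at most
$$\tfrac1{10}+2\sum_me^{-b_m}\le\tfrac12.$$

**Step 2 (Regret of an attempt).** By (4) and (6), the sum of $V-\sum_kC_t(k)$ over the attempt is at most $Z:=\sum_mN_m(W+23K\eta_m)$. Using (5) and $N_m\le2b_m^2D/(K\eta_m^2)$,
$$\mathbb E[Z]\le24K\sum_mN_m\eta_m\le48D\,2^M\sum_{l\ge0}(8+l)^22^{-l}=48\cdot166\,D\,2^M\le2000\sqrt{KDn}.$$

Both steps hold conditionally on the history at the start of each attempt. The expected number of attempts is thus at most two, and $R_n\le4000\sqrt{KDn}$. ∎

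### A.3. Proof of Proposition 1

Fix a sound level $(k,s)$ and condition on the history when it opens.

At most $K$ of its shortlist tests concern items of $G_k$. By Lemma 2(a) and $K\le2^J$, event (F1) has probability at most $Ke^{-8bJ}\le e^{-b}$. By the same lemma, (F2) has probability at most $e^{-8b}$.

For (F3), consider a draw made at this level before (F1) has happened. Rule 1 was not applicable, so every item of $G_k\cap X$ is placed at an earlier position. Since $k$ is the $h$th vacancy, exactly $k-h$ items of $X$ are placed earlier. Therefore
$$|G_k\setminus X|\ge h\ge j,$$
and the draw is a hit with conditional probability at least $j/L$. It follows that, until the level closes,
$$e^{z_k/L}\cdot\mathbf 1\{\text{neither a hit nor (F1) has happened}\}$$
is a nonnegative supermartingale starting at one. The level closes only when $z_k\ge bL$. By Ville's inequality, (F3) has probability at most $e^{-b}$.

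Each opened level is thus faulty with conditional probability at most $3e^{-b}$. At most $21K$ levels are opened, so $\mathbb E[F]\le63Ke^{-b}$.

Finally, suppose that a sound level closes and is not faulty. Then it has a hit. If its first hit is a collision, the item is credited to the level at once. Otherwise the hit creates a probe that never dies. Its item is then promoted, by a later collision or when the level closes, and is again credited to the level. Since (F1) does not happen, the shortlist test of this item at this level never dies. ∎

### A.4. Proof of Proposition 2

We first bound the allowances of the tests used in one round. Shortlist tests contribute at most $K\eta$. For each of the $J$ labels $j$, at most $j$ vacancies satisfy $j\le h<2j$. Probes therefore contribute at most $\sum_jjg_j=K\eta$. Over the phase, the allowances total at most $2NK\eta$.

Next, we bound the sum of $2c$ over all tests that are used. At most $21K\cdot45bK^2J$ shortlist tests are used, and they contribute at most $1890\,b^2K^3J^2/\eta$. A probe with label $j$ contributes $2bjJ/(K\eta)$, and the labels of the probes of one level sum to at most $2bL$. All probes together therefore contribute at most $84\,b^2JL/\eta$. The total is at most $b^2D/\eta\le NK\eta$. Summing Lemma 2(b) over the tests proves (3).

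In every round played, $\sum_ks_k\le20K$. Hence
$$\sum_k\vartheta_t(k)\ge\sum_ku_k-20K\eta\ge V-\Phi^-(u)-20K\eta.$$
Together with (3), this proves (4). ∎

### A.5. Proof of Proposition 3

**Part (a).** Fix $k$. Let $s^*$ be the smallest $s\ge0$ with $\theta_{k,s}\le v_k$. Then $\theta_{k,s^*}+\eta\ge\min\{u_k,v_k\}$. Let $\lambda$ be the level of the test used at position $k$ in round $t^*$.

Each level $(k,s)$ with $s^*\le s<\lambda$ is sound, and it is closed when the list of round $t^*$ is displayed. Suppose that it is not faulty. By Proposition 1, it is credited with an item whose shortlist test at that level is alive. Rule 1 gives this test priority over every test of level $\lambda$. The item must therefore be displayed at an earlier position, and so the level is counted in $q_k$. Consequently, $\lambda-s^*\le q_k+F_k$, and
$$\vartheta_{t^*}(k)+(q_k+1)\eta\ge\theta_{k,s^*}+\eta-\eta F_k\ge\min\{u_k,v_k\}-\eta F_k.$$
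By (2), $(v_k-u_k')_+\le(v_k-u_k)_++\eta F_k$. Summing over $k$ proves (a).

**Part (b).** We define two exceptional events.

The phase makes at most $21bKL$ draws, and each is a collision with conditional probability at most $KJ/L$. Let $Y$ be the number of collisions and $\mu:=21bK^2J$. Then $\mathbb E[e^Y]\le e^{(e-1)\mu}$, so
$$\mathbb P(Y>2\mu)\le e^{-(3-e)\mu}\le e^{-b}.$$
The first exceptional event is $\{Y>2\mu\}$.

The second is that the phase is completed with more than $N(V+K\eta)$ clicks. The number of clicks in a round lies in $[0,K]$ and has conditional mean at most $V$, by (1). By the Azuma–Hoeffding inequality, this event has probability at most $e^{-2N\eta^2}\le e^{-b}$.

Assume that neither event occurs and that the two hypotheses of (b) hold. In particular, $F\le K$. We count the closed levels.

- At most $\sum_k\lceil(u_k-v_k)_+/\eta\rceil\le\Phi^+(u)/\eta+K\le17K$ are not sound.
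- At most $K$ are faulty.
- Every other closed level is credited with an item of $G_K$, by Proposition 1. An item is promoted at most once and is credited to at most two levels. There are thus at most $2K$ such levels.

Hence $\sum_ks_k\le20K$ throughout the phase. Each closing promotes at most $J$ items, so $|X|\le2\mu+20KJ\le45bK^2J$. The phase does not abort.

Suppose that it is completed. By (3) and the choice of $t^*$, we have $\sum_k\vartheta_{t^*}(k)\le V+4K\eta$. Each of the $K$ displayed items is credited to at most two levels, so $\sum_kq_k\le2K$. Thus (2) gives $\sum_ku_k'\le V+7K\eta$. By part (a),
$$\Phi^+(u')=\sum_ku_k'-V+\Phi^-(u')\le7K\eta+\Phi^-(u)+\eta F\le8K\eta.\qquad∎$$

## Appendix B: Proof of Theorem 2

### B.1. Harmonic Instances Belong to the Model

Condition (i) of Definition 1 holds by construction. Condition (ii) holds because $\chi\le1/2$, with equality at every displayed position of $a^*$, and $a^*$ displays the $K$ most attractive items. For (iv) with $k\le K$, the hypothesis forces $a(k)=y_k$, so $v(a,k)=v(a^*,k)$.

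For (iii), we must show $\chi(a,k)\ge\chi(a',k)$ when $k\le K$, $a(k)=i$ and $\rho(i)\le\rho(i')$. If $\rho(i)\le k$, then $\chi(a,k)=1/2$, its largest value. Otherwise both $\rho(i)$ and $\rho(i')$ exceed $k$. Either item then misfills any of the first $k$ positions, so the exchange does not change which of these positions are misfilled. Hence $\chi(a,k)=\chi(a',k)$.

### B.2. The Regret Bound

Assume $L\ge33K$ and $n\ge KL$. Fix a policy, and set
$$\varepsilon:=\frac1{110}\sqrt{\frac{KL}{nH_K}}\le\frac14,\qquad w:=\frac{8nH_K}{K}\ge1.$$
We first analyze the limiting case $\kappa=0$, in which $v=\chi$. Draw $y$ uniformly at random.

**Step 1 (Two deterministic facts).** If $d$ of the items $y_1,\dots,y_s$ are not displayed, then at least $d$ of the first $s$ positions hold an item with $\rho>s$. Hence $B_s\ge d$.

Let $U_t$ be the set of indices $s$ for which $y_s$ is not displayed in round $t$. Define the weights
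$$\omega_{t,s}:=\frac1{1+B_{s-1}(A_t)}.$$
The $h$th smallest element of $U_t$ has weight at most $1/h$. Therefore
$$\sum_{s\in U_t}\omega_{t,s}\le H_K.\tag{7}$$
Since $H_m/m$ is decreasing in $m$, the regret of round $t$ is
$$\varepsilon H_{B_K(A_t)}\ge\varepsilon H_{|U_t|}\ge\varepsilon H_K|U_t|/K.\tag{8}$$

**Step 2 (Change of measure).** Fix $s$ and condition on all $y_{s'}$ with $s'\ne s$. Then $y_s$ is uniform on a set $I$ of size $L-K+1\ge\max\{32K,\,32L/33\}$.

As a function of $A_t$, the weight $\omega_{t,s}$ does not depend on $y_s$. Let $\tau$ be the first round $t$ with $\sum_{t'\le t}\omega_{t',s}\ge w$, or $n$ if there is none. Then $\sum_{t\le\tau}\omega_{t,s}\le w+1\le2w$.

Let $\mathbb P^i$ be the law of the first $\tau$ rounds when $y_s=i$. Let $\mathbb P^0$ be the corresponding law when $\chi$ is computed with $\rho=K+1$ on all of $I$.

The click probabilities under $\mathbb P^0$ and $\mathbb P^i$ differ only when $i$ is displayed at a position $k\ge s$. Under $\mathbb P^0$, this position is misfilled. Say that it is the $\beta$th misfilled position, so that $\beta>B_{s-1}(A_t)$. Passing to $\mathbb P^i$ changes its click probability by $\varepsilon/\beta$. For each $l>\beta$, it changes the click probability of the $l$th misfilled position by $\varepsilon/(l(l-1))$. Nothing else changes. The squared changes therefore sum to at most
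$$\frac{\varepsilon^2}{\beta^2}+\Big(\sum_{l>\beta}\frac{\varepsilon}{l(l-1)}\Big)^2\le\frac{2\varepsilon^2}{\beta^2}.$$

For $p,q\in[1/4,1/2]$, the Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le\frac{16}3(p-q)^2$. In a given round, different items $i$ have different values of $\beta$, and $\sum_{\beta>B}\beta^{-2}\le2/(B+1)$ for every integer $B\ge0$. The divergences of round $t$, summed over $i\in I$, are thus at most $22\varepsilon^2\omega_{t,s}$. By the chain rule,
$$\frac1{|I|}\sum_{i\in I}\mathrm{KL}(\mathbb P^0\|\mathbb P^i)\le\frac{44\varepsilon^2w}{32L/33}\le\frac1{32}.\tag{9}$$

**Step 3 (Many top items stay hidden).** Consider rounds $1,\dots,\tau$. Call an item *prominent for $s$* if it is displayed in more than half of these rounds, or in rounds carrying more than half of their total weight $\sum_{t\le\tau}\omega_{t,s}$. Each round displays $K$ items, so at most $4K$ items are prominent. By Pinsker's inequality, Jensen's inequality and (9),
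$$\mathbb P(y_s\text{ is prominent for }s)\le\frac{4K}{|I|}+\sqrt{\frac1{64}}\le\frac14.$$

If $y_s$ is not prominent for $s$, then one of two cases holds.

- The total weight reaches $w$. Then $\sum_{t\le n}\omega_{t,s}\mathbf 1\{s\in U_t\}\ge w/2$.
- The total weight does not reach $w$. Then $\tau=n$, and $s\in U_t$ in at least $n/2$ rounds.

By (7), the first case holds for at most $2nH_K/w=K/4$ indices on every sample path. The expected number of indices in the second case is therefore at least $3K/4-K/4=K/2$. This gives $\mathbb E\sum_t|U_t|\ge Kn/4$. By (8), some $y$ has
$$R_n\ge\frac{\varepsilon nH_K}4=\frac1{440}\sqrt{KLnH_K}.$$
For this policy and this $y$, the regret is a polynomial in $\kappa$, since there are finitely many histories. It therefore exceeds $\frac1{450}\sqrt{KLnH_K}$ for sufficiently small $\kappa>0$.

**Step 4 (Smaller catalogs).** Suppose that $\max\{K,33\}\le L<33K$. Let $K':=\lfloor L/33\rfloor$, so that $K/66\le K'\le K$. Use harmonic instances with $K'$ positions, and let the remaining positions receive no clicks. These instances belong to $\mathcal V$ by the argument of Section B.1. Since $H_{K'}\ge H_K/66$,
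$$R_n^*\ge\tfrac1{450}\sqrt{K'LnH_{K'}}\ge\tfrac1{30000}\sqrt{KLnH_K}.\qquad∎$$
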